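# The Strong Heredity Interaction Model and Its Sharp Signal Threshold in Orthogonal and Random Two-Level Designs

Claude

*Autonomous unpublished manuscript*

The strong heredity interaction model (SHIM) of Choi, Li, and Zhu (2010) writes each interaction coefficient as a multiple of the product of its two main effects and penalizes the multiplier. A fit can therefore make interactions cheap by inventing large main effects. In this paper, we ask how strong the true effects must be before this stops paying, and we find the exact order for the global minimizer of the unweighted criterion. We assume Gaussian errors with standard deviation $\sigma$ and a bounded number of true effects of comparable size, including an interaction. For $n$ runs of a random two-level design with $p\ge5\sqrt n$ factors and $\log p=o(n)$, the threshold is $\sigma\max\{n^{-5/16},(\log p/n)^{3/8}\}$. For orthogonal designs with $p\to\infty$, it is $\sigma p^{1/3}n^{-1/2}$, and adaptive least squares weights do not lower it. Above the threshold, suitably tuned SHIM selects the true model. Below it, no tuning does. In both designs, a local minimizer succeeds down to the optimal order $\sigma\sqrt{\log p/n}$. Proofs are given in the supplemental materials.

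KEY WORDS: Global minimizer; Heredity structure; Nonconvex penalty; Selection consistency.

## 1. INTRODUCTION

Suppose that a response is observed at $n$ settings of $p$ factors and is modeled by main terms and two-way interactions,

$$y=\sum_j\beta_jx_j+\sum_{j<k}\alpha_{jk}x_jx_k+\sigma\varepsilon. \tag{1}$$

Strong heredity allows $\alpha_{jk}\ne0$ only if $\beta_j\beta_k\ne0$. Choi, Li, and Zhu (2010) enforced it by setting $\alpha_{jk}=\gamma_{jk}\beta_j\beta_k$ and placing LASSO penalties (Tibshirani 1996) on $\beta$ and $\gamma$. They proved that, with adaptive weights, some local minimizer has the oracle property when $p=o(n^{1/10})$. Their criterion is not convex. Repeated starts on a real dataset gave the same solution, which they took as evidence that their algorithm reaches the global optimum.

The reparameterization has a side effect. The penalty on an interaction is proportional to $|\alpha_{jk}|/|\beta_j\beta_k|$, so large main effects give their interactions a discount, whether or not those main effects are real. Inflating $k$ main effects discounts about $k^2/2$ interactions. Can the criterion profit from doing this to fit noise, and how strong must the true effects be to prevent it?

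Later work does not settle this question. Bhatnagar et al. (2023) carried the product form and its oracle theory to interactions with one exposure. High-dimensional guarantees have concentrated on other estimators. Zhao and Leng (2016) and She, Wang, and Jiang (2018) obtained LASSO-type rates for convex hierarchical penalties, a family that includes the method of Bien, Taylor, and Tibshirani (2013). Hao, Feng, and Zhang (2018) studied two-stage selection, and Ye and Yang (2019) found the minimax estimation rates under heredity.

Global minimizers are better understood for concave penalties that act on each coefficient separately. Under regularity conditions, they coincide with the desirable local minimizer (Kim and Kwon 2012; Zhang and Zhang 2012). The polynomial lower bounds of Zhang, Wainwright, and Jordan (2017) for such penalties rely on a specially constructed ill-conditioned design.

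In this paper, we show that SHIM behaves differently, even in orthogonal and random designs. We determine the order of the smallest effects that its global minimizer can select, and this order always exceeds that required by the LASSO. The failure holds for all tuning parameters at once, so no data-driven choice avoids it. On the positive side, we prove selection consistency of the global minimizer for $\log p=o(n)$. To our knowledge, these are the first matching upper and lower signal conditions for SHIM with more terms than observations.

Section 2 sets up the model and explains the mechanism. Section 3 states the results, Section 4 compares the thresholds, and Section 5 concludes.

## 2. THE CRITERION AND ITS DISCOUNT

### 2.1 Model

Let $x_1,\dots,x_p\in\{-1,1\}^n$ be the columns of $X$. Let $W$ have the entrywise products $x_j\circ x_k$, $j<k$, as columns. Write $\Phi=(X,W)$, with columns $\phi_e$, and $\theta=(\beta,\alpha)$. Put $\langle u,v\rangle_n=u^\top v/n$, so that $\|\phi_e\|_n=1$. We observe

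$$y=\Phi\theta^*+\sigma\varepsilon,$$

where $\varepsilon\sim N(0,I_n)$ is independent of $X$. There is no intercept. The unweighted, or "plain," SHIM criterion is

$$Q(\beta,\gamma)=\tfrac12\|y-\Phi\theta\|_n^2+J,\qquad J=\lambda\|\beta\|_1+\mu\|\gamma\|_1,\qquad \alpha_{jk}=\gamma_{jk}\beta_j\beta_k, \tag{2}$$

with $\lambda,\mu>0$. It is continuous and coercive, so global minimizers exist.

The Adaptive(OLS) version multiplies $|\beta_j|$ by $1/|\tilde\beta_j|$ and $|\gamma_{jk}|$ by $|\tilde\beta_j\tilde\beta_k/\tilde\alpha_{jk}|$, where $\tilde\theta$ is the least squares estimate. We mean the plain version unless we say otherwise.

### 2.2 Three Ways to Fit Noise

The following informal calculations, with $\sigma=1$, explain the exponents. They are not used in the proofs. Selecting an interaction of size $\delta$ whose parents also have size $\delta$ calls for roughly $\lambda\lesssim\delta$ and $\mu\lesssim\delta^3$.

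*Inflating every factor.* In an orthogonal design, giving all main effects the value $B$ costs about $pB^2$ in loss. Fitting all the interactions then gains about $p^2/n$ and costs $\mu p^2/(\sqrt nB^2)$ in penalty. This pays when $\mu\ll pn^{-3/2}$, which suggests the threshold $p^{1/3}n^{-1/2}$.

*Inflating a block.* In a random design, the interactions among a multiple of $\sqrt n$ factors span $\mathbb R^n$. They can reproduce the noise and also cancel the invented main effects. For $B\ge n^{-1/4}$, the penalty is about $\lambda\sqrt nB+\mu n^{3/4}/B$. It can be made small when $\lambda\mu\ll n^{-5/4}$, which suggests $n^{-5/16}$.

*Inflating a star.* Give one factor a coefficient of order one. Pair it with $m=n/\log p$ factors chosen for their chance agreement with the noise, each with coefficient $B$. These interactions explain a fixed fraction of the noise at a penalty of about $\lambda mB+\mu\sqrt m/B$. This can be made small when $\lambda\mu\ll m^{-3/2}$, which suggests $(\log p/n)^{3/8}$.

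We prove that no other configuration raises the order of the threshold.

## 3. ASYMPTOTIC SELECTION THRESHOLDS

*Problem Setup.* Fix $K\ge3$. Let $\Theta(\delta,K)$ be the set of coefficient vectors that obey strong heredity, contain at least one interaction, and satisfy

$$\min_{e:\,\theta^*_e\ne0}|\theta^*_e|\ge\delta,\qquad \|\theta^*\|_1\le K\delta .$$

Thus there are at most $K$ true terms, all of order $\delta$. Each result holds for every sequence $\theta^*\in\Theta(\delta,K)$, where $p,\delta,\sigma$ may depend on $n$. Write $L=\log p$. We consider two designs.

* **(D1) Orthogonal.** $\Phi^\top\Phi=nI$, as in a resolution V design, and $p\to\infty$.
* **(D2) Random.** The entries of $X$ are independent uniform signs, $p\ge5\sqrt n$, and $L=o(n)$.

A fit is *correct* if $\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta^*$. We say that SHIM *fails for all tunings* if, for every $\lambda,\mu>0$, every global minimizer either contains no interaction or contains a term outside the true model. For the positive results, we use

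$$\lambda=\delta/4,\qquad \mu=\delta^3/4. \tag{3}$$

We abbreviate "with probability tending to one" to whp. The letters $c,C,C_0$ denote positive absolute constants.

### 3.1 A Local Minimizer

We first restrict the criterion to the set $\mathcal B=\{(\beta,\gamma):J\le2K^2\delta^2\}$.

**Theorem 1 (Local recovery).** *Assume (D1) or (D2), use the tuning (3), and suppose that $\delta/(\sigma\sqrt{L/n})\to\infty$. Then, whp, every minimizer of $Q$ over $\mathcal B$ is correct and is a local minimizer of the unrestricted criterion.*

Side constraints of this kind are familiar in nonconvex estimation (Loh and Wainwright 2015), and constrained and penalized estimators need not be equivalent (Shen et al. 2013). The next two subsections show how much is lost when the constraint is dropped.

### 3.2 The Global Minimizer in Orthogonal Designs

**Theorem 2.** *Assume (D1).*

(a) *If $\delta/(\sigma p^{1/3}n^{-1/2})\to\infty$ and the tuning is (3), then whp every global minimizer is correct.*

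(b) *If $\delta/(\sigma p^{1/3}n^{-1/2})\to0$, then whp SHIM fails for all tunings. The same is true of Adaptive(OLS) SHIM.*

Adaptive weights reduce the discount that a null main effect of a given size can offer. Part (b) shows that this does not remove the polynomial dependence on $p$.

### 3.3 The Global Minimizer in Random Designs

Define

$$r_n=\max\{n^{-5/16},\,(L/n)^{3/8}\}.$$

The first lemma bounds the correlation between noise and the interaction part of any SHIM fit. It holds for every two-level design.

**Lemma 1.** *Fix $W$, with $p\ge5\sqrt n$, $L\le n$, and $n$ sufficiently large. Let $\zeta$ have independent standard normal entries or independent uniform signs, and let $s\ge0$. With probability at least $1-2e^{-s}/p$, for all $(\beta,\gamma)$ and all $t\in(0,1]$,*

$$|\langle\zeta,W\alpha\rangle_n|\le\frac{2r_n^4}{t}\,\|\beta\|_1\|\beta\|_2\|\gamma\|_1+C\|W\alpha\|_n\sqrt{t+\frac{L+s}{n}} .$$

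The second lemma says that interactions cannot cancel large main effects unless the penalty is large.

**Lemma 2.** *Under (D2), whp every $(\beta,\gamma)$ with $r_n^4\|\beta\|_1\|\gamma\|_1\le c$ satisfies*

$$\|\beta\|_2\le C\big(\|\Phi\theta\|_n+\sqrt{L/n}\,\|\beta\|_1\big).$$

These lemmas give the first part of our main result. The block and the star give the other two parts.

**Theorem 3.** *Assume (D2).*

(a) *If $\delta/(\sigma r_n)\to\infty$ and the tuning is (3), then whp every global minimizer is correct.*

(b) *If $\delta/(\sigma r_n)\to0$, then whp SHIM fails for all tunings.*

(c) *If $\delta/(\sigma r_n)\to0$ and the tuning is (3), then whp every global minimizer satisfies $\|\Phi(\hat\theta-\theta^*)\|_n\ge c\sigma$.*

In part (c), the true regression function has norm $o(\sigma)$. The global minimizer is therefore a much worse estimate of it than zero is.

## 4. COMPARISON OF THRESHOLDS

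Table 1 collects the results. Its last column is optimal over $\Theta(\delta,K)$. To see this, apply Fano's inequality to the $\lfloor p/2\rfloor$ models $\delta(x_{2i-1}+x_{2i}+x_{2i-1}\circ x_{2i})$, whose pairwise Kullback–Leibler divergences are $O(n\delta^2/\sigma^2)$. The LASSO on all terms attains the same order, because the columns are asymptotically orthogonal (Wainwright 2009).

*Table 1. Order of $\delta/\sigma$ needed for correct selection*

| Design | Global SHIM minimizer | Minimizer over $\mathcal B$, or LASSO |
|---|---|---|
| (D1) | $p^{1/3}n^{-1/2}$ | $(\log p/n)^{1/2}$ |
| (D2), $\log p\le n^{1/6}$ | $n^{-5/16}$ | $(\log p/n)^{1/2}$ |
| (D2), $\log p>n^{1/6}$ | $(\log p/n)^{3/8}$ | $(\log p/n)^{1/2}$ |

In the middle row, the threshold does not depend on $p$. The required sample size there is of order $(\sigma/\delta)^{16/5}$, compared with $(\sigma/\delta)^2\log p$ for the LASSO.

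In every row there is a range of signals strictly between the two orders. In that range, with the tuning (3), the criterion has a correct local minimizer and no correct global minimizer. An exact optimizer would then discard the right answer.

These conclusions are compatible with the theorems of Choi, Li, and Zhu, which concern a local minimizer. They make no prediction about those authors' simulations with $p=10$.

## 5. CONCLUSION

We have determined how strong the effects must be for the global minimizer of SHIM to find them in two standard designs. The loss relative to the LASSO comes from the discount that invented main effects give to many interactions at once. A bound on the total penalty removes this loss.

The positive results use tuning that depends on $\delta$, and the set $\mathcal B$ also depends on $K$. We have not analyzed data-driven choices for them, nor shown which local minimizer a given algorithm finds. Correlated predictors, a growing number of true terms, ridge-based weights in random designs, and the weak heredity parameterization remain open.

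## SUPPLEMENTAL MATERIALS

### S.1 Preliminaries

We use four published facts.

* **(F1)** For centered jointly normal $Z_e$, we have $\Pr(|Z_e|\le\tau_e\text{ for all }e)\ge\prod_e\Pr(|Z_e|\le\tau_e)$ (Šidák 1967).
* **(F2)** Let $F$ be 1-Lipschitz. For a standard normal vector, each tail of $F-EF$ beyond $x$ has probability at most $e^{-x^2/2}$. For independent uniform signs and convex $F$, the upper tail has probability at most $e^{-x^2/8}$ (Boucheron, Lugosi, and Massart 2013, Theorems 5.6 and 6.10).
* **(F3)** An $n\times m$ matrix of independent uniform signs has operator norm at most $C(\sqrt n+\sqrt m+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin 2018, Theorem 4.4.5).
* **(F4)** For a sum $S_n$ of $n$ independent uniform signs, $\log\Pr(S_n\ge x\sqrt n)\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt n)$ (Dembo and Zeitouni 1998, Theorem 3.7.1).

Under (D2), the product of two distinct columns of $\Phi$ is a vector of independent uniform signs. Hoeffding's inequality, the normal tail bound, and a union bound show that, in either design, whp

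$$\max_{e\ne e'}|\langle\phi_e,\phi_{e'}\rangle_n|\le3\sqrt{L/n},\qquad \max_e|\langle\phi_e,\varepsilon\rangle_n|\le3\sqrt{L/n}. \tag{S1}$$

Let $m=\lfloor n/L\rfloor$. Under (D2), apply (F3) with $x=\sqrt{2n}$ to the at most $e^n$ sets of $\min(m,p)$ columns of $X$. Splitting a vector $w$ into blocks of $m$ entries in decreasing order of magnitude then gives, whp,

$$\|Xw\|_n\le C_0\big(\|w\|_2+\sqrt{L/n}\,\|w\|_1\big)\quad\text{for all }w. \tag{S2}$$

The problem is equivariant under $(y,\theta,\lambda,\mu)\mapsto(ay,a\theta,a\lambda,a^3\mu)$ for $a>0$, so we may rescale freely.

Write $G=\|\Phi\theta\|_n$. Since $\|\Phi\theta^*\|_n\le K\delta$, any point with $Q\le Q(0,0)$ satisfies

$$\tfrac12G^2+J\le K\delta G+\sigma|\langle\varepsilon,\Phi\theta\rangle_n|.$$

Suppose that such a point also satisfies

$$\sigma|\langle\varepsilon,\Phi\theta\rangle_n|\le\eta_n(G^2+J+\delta^2),\qquad\eta_n\to0. \tag{S3}$$

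Maximizing over $G$ gives $(1-\eta_n)J\le K^2\delta^2/(2-4\eta_n)+\eta_n\delta^2$. Hence, for large $n$,

$$J\le K^2\delta^2. \tag{S4}$$

### S.2 Proof of Theorem 1

On $\mathcal B$, we have $\|\beta\|_1\le8K^2\delta$ and $\|\gamma\|_1\le8K^2/\delta$, so $\|\theta\|_1=O(\delta)$. By (S1), condition (S3) holds uniformly on $\mathcal B$. Every minimizer over $\mathcal B$ therefore satisfies (S4). It is an interior point, and thus a local minimizer.

Fix such a minimizer. By (S1), uniformly in $e$,

$$c_e:=\langle\phi_e,y-\Phi\theta\rangle_n=\theta_e^*-\theta_e+o(\delta).$$

Stationarity in $\gamma_{jk}$ gives $|\beta_j\beta_kc_{jk}|\le\mu$. If $\gamma_{jk}\ne0$, it also gives $\beta_j\beta_k\ne0$ and $\operatorname{sgn}(\alpha_{jk})c_{jk}=\mu/|\beta_j\beta_k|$.

*Null interactions.* If $\alpha^*_{jk}=0$ and $\gamma_{jk}\ne0$, then $\operatorname{sgn}(\alpha_{jk})c_{jk}\le o(\delta)$. But $\mu/|\beta_j\beta_k|\ge\delta/(256K^4)$, a contradiction.

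*Null main effects.* If $\beta_j^*=0$, heredity and the previous step show that all multipliers involving $j$ vanish. If $\beta_j\ne0$, stationarity would give $\operatorname{sgn}(\beta_j)c_j=\delta/4$, whereas the left side is at most $o(\delta)$.

*True main effects.* Suppose that $\beta_j^*>0$; the other sign is symmetric. If $\beta_j<0$, reverse the signs of $\beta_j$ and of its multipliers. This preserves $\alpha$ and $J$ and changes the loss by $-2|\beta_j|(\beta_j^*+o(\delta))<0$. Hence $\beta_j\ge0$.

Increasing $\beta_j$ slightly while holding $\alpha$ fixed does not increase $\|\gamma\|_1$. Hence $c_j\le\lambda$, which gives $\beta_j\ge(3/4-o(1))\delta$.

*True interactions.* Both parents now have magnitude at least $(3/4-o(1))\delta$, so $|c_{jk}|\le(4/9+o(1))\delta$. Since $|\alpha^*_{jk}|\ge\delta$, the coefficient $\alpha_{jk}$ has the correct sign. ∎

To prove Theorems 2(a) and 3(a), it now suffices to verify (S3) for all global minimizers. By (S4), they then lie in $\mathcal B$, and Theorem 1 applies.

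### S.3 Proof of Lemma 1

The first step borrows an idea from discrepancy theory, where (F1) and concentration are used to control intersections of slabs (Giannopoulos 1997; Rothvoss 2017).

*Step 1: Fixed thresholds.* Given $\tau_{jk}>0$ and a standard normal $Z$, put

$$\mathcal P=\{\rho:\sqrt n\,|\langle\phi_{jk},\rho\rangle_n|\le\tau_{jk}\text{ for all }j<k\},\qquad H=-\sum_{j<k}\log\Pr(|Z|\le\tau_{jk}).$$

Let $g\sim N(0,I_n)$, and let dist denote Euclidean distance. By (F1), $\Pr(g\in\mathcal P)\ge e^{-H}$. The lower tail in (F2) then gives $E\operatorname{dist}(g,\mathcal P)\le\sqrt{2H}$.

Distance to $\mathcal P$ is convex, and $E(g\mid\operatorname{sgn}g)=\sqrt{2/\pi}\operatorname{sgn}g$. Jensen's inequality therefore yields $E\operatorname{dist}(\zeta,2\mathcal P)\le\sqrt{\pi H}$ for both laws of $\zeta$. By (F2), with probability at least $1-e^{-w}$, this distance is at most $\sqrt{\pi H}+\sqrt{8w}$.

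Write $\zeta$ as its projection on $2\mathcal P$ plus a remainder. On the same event, for all $\alpha$,

$$|\langle\zeta,W\alpha\rangle_n|\le\frac2{\sqrt n}\sum_{j<k}\tau_{jk}|\alpha_{jk}|+C\|W\alpha\|_n\sqrt{\frac{H+w}{n}} . \tag{S5}$$

*Step 2: A finite family of thresholds.* Let $\tau_0=3\sqrt L$. A *profile* is a set $V$ of factors together with a power of two $\bar z_j\in[1/(3n),2\sqrt n]$ for each $j\in V$. Its thresholds are $\tau_{jk}=1/(\bar z_j\bar z_k)$ if $j,k\in V$, and $\tau_{jk}=\tau_0$ otherwise.

There are $O(\log n)\le p$ available powers of two, so at most $p^{2v}$ profiles have $|V|=v$. Apply (S5) to each profile with $w=(3|V|+1)L+s$. The total failure probability is at most $2e^{-s}/p$.

*Step 3: Choosing the profile.* We may assume that $\beta\ne0$. Put

$$D=t\min\{n^{3/4},\,n/L^{3/2}\}=\frac{t}{\sqrt n\,r_n^4},\qquad z_j=|\beta_j|\sqrt{\frac{D}{\|\beta\|_1\|\beta\|_2}} .$$

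Then $\|z\|_1\|z\|_2=D$ and $\|z\|_\infty\le\sqrt n$. Let $V=\{j:\tau_0z_j\|z\|_\infty\ge1\}$, so that $|V|\le\tau_0D$. Rounding each $z_j$, $j\in V$, up to a power of two gives a profile.

For this profile, $\tau_{jk}z_jz_k\le1$ for every pair. Therefore

$$\sum_{j<k}\tau_{jk}|\alpha_{jk}|\le\|\beta\|_1\|\beta\|_2\|\gamma\|_1/D .$$

The pairs not contained in $V$ contribute at most 1 to $H$. For the remaining pairs, use $-\log\Pr(|Z|\le\tau)\le C\tau^{-4/3}$, which holds for all $\tau>0$. Hölder's inequality gives $\sum_jz_j^{4/3}\le(\|z\|_1\|z\|_2)^{2/3}$, and so

$$H\le1+C\Big(\sum_jz_j^{4/3}\Big)^2\le1+CD^{4/3}.$$

Consequently,

$$H+w\le C(D^{4/3}+L^{3/2}D+L+s)\le C(2tn+L+s).$$

Substitution in (S5) proves the lemma. ∎

### S.4 Proof of Lemma 2

Let $\eta>0$ be a small absolute constant, and put $R=\|\beta\|_2$. The conclusion is immediate if $\sqrt{L/n}\,\|\beta\|_1\ge\eta R$. We therefore assume that $u=\beta/R$ satisfies $\|u\|_1\le\eta\sqrt{n/L}$.

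Let $\ell=\lceil\eta n/L\rceil$. Let $\mathcal N$ consist of the vectors with at most $\ell$ nonzero entries, all multiples of $1/n$, and with Euclidean norm in $[1/2,1]$. For large $n$,

$$|\mathcal N|\le\{p(2n+1)\}^{\ell}\le p^{3\ell}\le e^{4\eta n}.$$

Keep the $\ell$ largest entries of $u$, and round them toward zero to multiples of $1/n$. The discarded entries have norm at most $\|u\|_1/\sqrt\ell\le\sqrt\eta$. We obtain $u'\in\mathcal N$ with $\|u-u'\|_2\le2\sqrt\eta$ and $\|u-u'\|_1\le\|u\|_1$. By (S2),

$$\|X(u-u')\|_n\le3C_0\sqrt\eta .$$

For each fixed $u'\in\mathcal N$, define $\zeta=\operatorname{sgn}(Xu')$, breaking a tie in row $i$ by $x_{i1}$. Reversing all signs in row $i$ of $X$ reverses $\zeta_i$ and leaves $W$ unchanged. Hence, conditionally on $W$, the vector $\zeta$ consists of independent uniform signs. Lemma 1 with $s=4\eta n$ thus holds for all these vectors simultaneously, with probability at least $1-2/p$.

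By the Paley–Zygmund inequality, each entry of $Xu'$ has magnitude at least $1/4$ with probability at least $3/16$. By Hoeffding's inequality, at least $n/8$ entries do so, except with probability $e^{-n/128}$. For small $\eta$, it follows that whp $\langle\zeta,Xu'\rangle_n\ge1/32$ for all $u'\in\mathcal N$. Reducing $\eta$ if necessary gives $\langle\zeta,X\beta\rangle_n\ge R/64$ for the vector $\zeta$ associated with $u$.

By (S2), $\|W\alpha\|_n\le G+2C_0R$. Lemma 1 with $t=\eta$ now yields

$$\frac R{64}\le G+|\langle\zeta,W\alpha\rangle_n|\le G+\frac{2c}{\eta}R+C\sqrt{6\eta}\,(G+2C_0R).$$

Choose $\eta$ and then $c$ so that the coefficient of $R$ on the right is at most $1/128$. Then $R\le CG$. ∎

### S.5 Proofs of Theorems 2(a) and 3(a)

In both cases, (S1) gives

$$\sigma|\langle\varepsilon,X\beta\rangle_n|\le3\sigma\sqrt{L/n}\,\|\beta\|_1=o(1)J.$$

It remains to verify (S3) for the interaction part of the fit.

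*Theorem 2(a).* Take $\sigma=1$. The variables $Z_e=\sqrt n\langle\phi_e,\varepsilon\rangle_n$ are independent standard normals. Since $E|Z|^3<2$, a fourth-moment bound and a union bound give $\max_j\sum_{k\ne j}|Z_{jk}|^3\le2p$ whp. Hence

$$\sum_{j<k}|Z_{jk}|^3|\beta_j\beta_k|\le p\|\beta\|_2^2 .$$

For $h>0$ and each nonzero $\alpha_{jk}$, use $|Z_{jk}|\le\tau+|Z_{jk}|^{3/2}\tau^{-1/2}$ with $\tau=h/|\beta_j\beta_k|$. The Cauchy–Schwarz inequality gives

$$\sum_{j<k}|Z_{jk}\alpha_{jk}|\le h\|\gamma\|_1+\sqrt{p/h}\,\|\alpha\|_2\|\beta\|_2 .$$

Put $\omega=p/(\mu n^{3/2})\to0$ and $h=\mu\sqrt{\omega n}$. Since $G=\|\theta\|_2$, we obtain

$$|\langle\varepsilon,W\alpha\rangle_n|\le\omega^{1/2}J+\omega^{1/4}G^2,$$

as required.

*Theorem 3(a).* Rescale so that $\max(\sigma,K\delta)=1$. Then $\omega=r_n/\delta\to0$, and whp $\|y\|_n\le3$. Comparison with the zero fit shows that every global minimizer has $J\le9/2$ and $G\le6$. We may assume that $J>0$. By (3),

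$$r_n^4\|\beta\|_1\|\gamma\|_1\le4\omega^4J^2\to0,\qquad \sqrt{L/n}\,\|\beta\|_1\le4\omega J.$$

Lemma 2 and (S2) therefore give $\|\beta\|_2+\|W\alpha\|_n\le C(G+J)$.

Apply Lemma 1 conditionally on $W$, with $\zeta=\varepsilon$, $s=0$, and $t=\omega^2J$. This yields

$$|\langle\varepsilon,W\alpha\rangle_n|\le8\omega^2J\|\beta\|_2+C(G+J)\big(\omega\sqrt J+\sqrt{L/n}\big).$$

Here $G$, $J$, and $\|\beta\|_2$ are bounded, and $\sqrt{L/n}\le\omega\delta$. The right side is thus at most $C\omega(G^2+J+\delta^2)$, which proves (S3). ∎

### S.6 Tuning Parameters That Can Select a True Interaction

From now on, take $\sigma=1$. Let $b\ge K\delta$ be a deterministic sequence with $\sqrt n\,b\to\infty$. Let $S$ be the set of true terms, and let $\Pi$ be the projection onto their span. Then whp $\|\Pi y\|_n\le2b$. By (S1), also $\|\Phi\theta\|_n\ge0.8\|\theta\|_2$ for every $\theta$ supported on $S$.

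Suppose that, for some $(\lambda,\mu)$, a global minimizer is supported on $S$ and has $\hat\alpha_{jk}\ne0$. Comparison with the zero fit gives

$$\tfrac12\|\Pi y-\Phi\hat\theta\|_n^2+J\le\tfrac12\|\Pi y\|_n^2\le2b^2. \tag{S6}$$

Hence $\|\hat\theta\|_2\le5b$. Stationarity in $\gamma_{jk}$ gives

$$\mu/|\hat\beta_j\hat\beta_k|=|\langle\phi_{jk},\Pi y-\Phi\hat\theta\rangle_n|\le2b.$$

With $v=\|\hat\beta\|_\infty$, we conclude that

$$0<v\le5b,\qquad\lambda\le2b^2/v,\qquad\mu\le2bv^2. \tag{S7}$$

Moreover, this minimizer has $Q\ge\frac12\|y-\Pi y\|_n^2$.

We obtain a contradiction by constructing a better fit for every $(v,\lambda,\mu)$ satisfying (S7). The random bounds below do not depend on $(v,\lambda,\mu)$, so the conclusions hold for all tunings simultaneously.

### S.7 Proof of Theorem 2(b)

Take $b=K\delta+p^{1/4}/\sqrt n$, so that $b=o(p^{1/3}/\sqrt n)$. After a constant is dropped, the loss is $\frac12\|\tilde\theta-\theta\|_2^2$, where $\tilde\theta_e=\theta_e^*+Z_e/\sqrt n$. Every fit supported on $S$ then has

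$$Q\ge(1/4+o_P(1))\,p^2/n.$$

Also $\|\tilde\beta\|_2^2=O_P(p/n)$ and $\|\tilde\alpha\|_1=O_P(p^2/\sqrt n)$.

*Plain weights.* Set $\alpha=\tilde\alpha$ and $\beta_j=vp^{1/6}$ for all $j$. By (S7),

$$Q\le\|\tilde\beta\|_2^2+25b^2p^{4/3}+2b^2p^{7/6}+2bp^{-1/3}\|\tilde\alpha\|_1=o_P(p^2/n),$$

a contradiction.

*Adaptive weights.* With $t_j=\beta_j/\tilde\beta_j$, the penalty is

$$\lambda\sum_j|t_j|+\mu\sum_{j<k}\frac{|\alpha_{jk}/\tilde\alpha_{jk}|}{|t_jt_k|}.$$

Inequality (S6) still holds for a minimizer supported on $S$ that contains an interaction. Put $v=\max_j|\hat t_j|>0$. Then $\lambda v\le2b^2$, and stationarity in the selected interaction gives $\mu\le4b^2v^2$. Furthermore,

$$v\le\frac{2\|\tilde\theta_S\|_2}{\min_{j\in S}|\tilde\beta_j|}=O_P(1),$$

because the numerator is $O_P(\delta+n^{-1/2})$ and the reciprocal of the denominator is $O_P\{1/(\delta+n^{-1/2})\}$.

Set $\alpha=\tilde\alpha$ and $t_j=vp^{1/3}$ for all $j$. The weighted criterion is then at most

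$$\tfrac12(1+vp^{1/3})^2\|\tilde\beta\|_2^2+4b^2p^{4/3}=o_P(p^2/n),$$

again a contradiction. ∎

### S.8 Proofs of Theorem 3(b) and (c)

Take $b=K\delta+n^{-2/5}=o(r_n)$. We show that, whp,

$$\min Q\le\tfrac12-c\quad\text{for all }(v,\lambda,\mu)\text{ satisfying (S7)}. \tag{S8}$$

Since $\|y-\Pi y\|_n^2\to1$ in probability, (S8) proves part (b). The tuning (3) satisfies (S7) with $v=\delta$. Part (c) then follows from

$$\|\Phi(\hat\theta-\theta^*)\|_n\ge\|\varepsilon\|_n-\|y-\Phi\hat\theta\|_n .$$

By passing to subsequences, it suffices to consider two cases.

*Case 1: $L\le n^{1/6}$, so that $b=o(n^{-5/16})$.* Choose two disjoint sets of $k=\lceil2\sqrt n\rceil$ factors, which is possible because $p\ge5\sqrt n$. Let $W_0$ contain the $k^2$ interactions between the two sets. Its rows have the form $\xi_i\otimes\xi_i'$ for independent sign vectors in $\mathbb R^k$. They are isotropic and have norm $k$.

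Condition on all rows except row $i$, and let $\Pi_i$ be the projection onto their span. The function $F=\|\Pi_i(\xi_i\otimes\xi_i')\|_2$ satisfies $EF\le\sqrt n\le k/2$. It is convex and $\sqrt k$-Lipschitz in each argument when the other is a fixed sign vector. Apply (F2) first in $\xi_i'$ and then to $E(F\mid\xi_i)$ in $\xi_i$. This gives

$$\Pr(F>3k/4)\le2e^{-k/512}.$$

Thus, whp, every row has squared distance at least $7k^2/16$ from the span of the others.

On this event, $\Gamma=W_0W_0^\top$ is invertible. Its inverse has the reciprocals of these squared distances on its diagonal, as in the negative second moment identity of Tao and Vu (2010). Hence $(\Gamma^{-1})_{ii}\le3/k^2$.

Define $a(w)=W_0^\top\Gamma^{-1}w$, so that $W_0a(w)=w$. If the entries of $w$ are independent and symmetric given $W_0$, then on the same event

$$E\{\|a(w)\|_1^2\mid W_0\}\le k^2E\{w^\top\Gamma^{-1}w\mid W_0\}\le3E\{\|w\|_2^2\mid W_0\}.$$

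This applies to $\varepsilon$. By reversal of row signs, it also applies to the sum $T$ of the $2k$ chosen columns of $X$. Since $E\|T\|_2^2=2kn$, we obtain

$$\|a(\varepsilon)\|_1=O_P(n^{1/2}),\qquad\|a(T)\|_1=O_P(n^{3/4}).$$

Give the $2k$ factors the coefficient $B=vn^{1/8}$, and give the interactions in $W_0$ the coefficients $a(\varepsilon)-Ba(T)$. Set all other coefficients to zero. This fit obeys heredity and has $\Phi\theta=\varepsilon$. By (S7),

$$Q\le\frac{b^2}2+2k\lambda B+\frac{\mu\|a(\varepsilon)\|_1}{B^2}+\frac{\mu\|a(T)\|_1}{B}=O_P\big(b^2n^{5/8}+bn^{1/4}\big)=o_P(1).$$

*Case 2: $L>n^{1/6}$.* Let $m=\lfloor n/L\rfloor$, so that $m\to\infty$ and $\omega=bm^{3/8}\to0$. The vectors

$$\zeta_k=x_k\circ x_1\circ\operatorname{sgn}\varepsilon,\qquad k\ge2,$$

are independent uniform sign vectors, and they are independent of $\varepsilon$.

By (F4), each has entry sum at least $\frac12\sqrt{nL}$ with probability $p^{-1/8+o(1)}$. Since $p>\exp(n^{1/6})$, whp at least $m$ of them do. Let $A$ be the first $m$ such indices, and put

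$$h=m^{-1/2}\sum_{k\in A}x_1\circ x_k=m^{-1/2}\operatorname{sgn}\varepsilon\circ\sum_{k\in A}\zeta_k .$$

By (S2), $\|h\|_n\le2C_0$. Given the $\zeta_k$, the variable $\langle\varepsilon,h\rangle_n$ has mean at least $\sqrt{mL/(2\pi n)}$ and variance at most $\|h\|_n^2/n$. Hence $\langle\varepsilon,h\rangle_n\ge1/3$ whp. With $a=1/(12C_0^2)$, it follows that

$$\|\varepsilon-ah\|_n^2\le\|\varepsilon\|_n^2-a/3 .$$

Now set

$$\beta_1=vm^{3/8},\qquad\beta_k=\frac{v}{bm^{5/8}},\qquad\alpha_{1k}=\frac a{\sqrt m}\qquad(k\in A),$$

with all other coefficients zero. Then $W\alpha=ah$. By (S2) and (S7),

$$\|X\beta\|_n\le5\omega+10C_0m^{-1/8},\qquad\lambda\|\beta\|_1\le2b\omega+2\omega,\qquad\mu\|\gamma\|_1\le2a\omega^2 .$$

All three bounds tend to zero, as does $\|\Phi\theta^*\|_n$. Therefore $Q\le\frac12-a/6+o_P(1)$. This proves (S8) in both cases. ∎

## REFERENCES

Bhatnagar, S. R., et al. (2023), "A Sparse Additive Model for High-Dimensional Interactions With an Exposure Variable," *Computational Statistics & Data Analysis*, 179, 107624.

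Bien, J., Taylor, J., and Tibshirani, R. (2013), "A Lasso for Hierarchical Interactions," *The Annals of Statistics*, 41, 1111–1141.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Choi, N. H., Li, W., and Zhu, J. (2010), "Variable Selection With the Strong Heredity Constraint and Its Oracle Property," *Journal of the American Statistical Association*, 105, 354–364.

Dembo, A., and Zeitouni, O. (1998), *Large Deviations Techniques and Applications* (2nd ed.), New York: Springer.

Giannopoulos, A. (1997), "On Some Vector Balancing Problems," *Studia Mathematica*, 122, 225–234.

Hao, N., Feng, Y., and Zhang, H. H. (2018), "Model Selection for High-Dimensional Quadratic Regression via Regularization," *Journal of the American Statistical Association*, 113, 615–625.

Kim, Y., and Kwon, S. (2012), "Global Optimality of Nonconvex Penalized Estimators," *Biometrika*, 99, 315–325.

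Loh, P.-L., and Wainwright, M. J. (2015), "Regularized M-Estimators With Nonconvexity: Statistical and Algorithmic Theory for Local Optima," *Journal of Machine Learning Research*, 16, 559–616.

Rothvoss, T. (2017), "Constructive Discrepancy Minimization for Convex Sets," *SIAM Journal on Computing*, 46, 224–234.

She, Y., Wang, Z., and Jiang, H. (2018), "Group Regularized Estimation Under Structural Hierarchy," *Journal of the American Statistical Association*, 113, 445–454.

Shen, X., Pan, W., Zhu, Y., and Zhou, H. (2013), "On Constrained and Regularized High-Dimensional Regression," *Annals of the Institute of Statistical Mathematics*, 65, 807–832.

Šidák, Z. (1967), "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions," *Journal of the American Statistical Association*, 62, 626–633.

Tao, T., and Vu, V. (2010), "Random Matrices: Universality of ESDs and the Circular Law," *The Annals of Probability*, 38, 2023–2065.

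Tibshirani, R. (1996), "Regression Shrinkage and Selection via the Lasso," *Journal of the Royal Statistical Society, Ser. B*, 58, 267–288.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Wainwright, M. J. (2009), "Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.

Ye, C., and Yang, Y. (2019), "High-Dimensional Adaptive Minimax Sparse Estimation With Interactions," *IEEE Transactions on Information Theory*, 65, 5367–5379.

Zhang, C.-H., and Zhang, T. (2012), "A General Theory of Concave Regularization for High-Dimensional Sparse Estimation Problems," *Statistical Science*, 27, 576–593.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017), "Optimal Prediction for Sparse Linear Models? Lower Bounds for Coordinate-Separable M-Estimators," *Electronic Journal of Statistics*, 11, 752–799.

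Zhao, J., and Leng, C. (2016), "An Analysis of Penalized Interaction Models," *Bernoulli*, 22, 1937–1961.
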